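# A short proof of the one-step bounds for exact and inexact Anderson acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the one-step residual bounds of F. Xue [Electron. Trans. Numer. Anal., 55 (2022), pp. 285–309] for exact and inexact Anderson acceleration of $x=g(x)$. The mapping $g$ need not be contractive. As in that work, $g'$ is bounded and Lipschitz continuous on a convex set containing the iterates and a fixed point, and the averages of $g'-I$ along segments are uniformly nonsingular. The proof rests on one secant identity, one fact about distances to a subspace, and the minimality of the computed coefficients. It gives a bound for the inexact method at every relative tolerance $\tau\in(0,1)$. Xue's inexact bound follows with the same constants under his hypotheses of full rank and at most linear decay of the residuals. The published bounds for the quadratic term of the exact method omit a factor. We prove them with this factor restored and show by an example that the correction is necessary.

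**Key words.** Anderson acceleration, inexact function evaluation, non-contractive mapping, one-step analysis

**AMS subject classifications.** 65H10, 65B99

## 1. Introduction

Anderson acceleration [1] replaces the fixed point step $x_{k+1}=g(x_k)$ by a combination of several recent steps. The coefficients minimize the norm of the corresponding combination of the residuals $w_j=g(x_j)-x_j$. A recent survey is [9].

Toth and Kelley [13] proved local convergence for contractive mappings when the coefficients stay bounded. Evans, Pollock, Rebholz, and Xiao [3] showed that the gain of the minimization multiplies the linear term of the new residual. Pollock and Rebholz [8] extended this one-step analysis to non-contractive mappings by estimating the inverse of a triangular QR factor entry by entry. The recent local results for nonlinear problems in [4, 5] again use contractivity and a bound on the coefficients.

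Approximate evaluations of $g$ were studied in [12] for contractive mappings and in [6] for linear problems. Xue [14] treated the non-contractive case. His Theorem 3.1 bounds the new residual of the exact method in terms of angles between the stored residuals. His Theorem 4.1 shows that evaluation errors of size $\tau\|w_j\|$ change the linear factor by $O(\tau)$ when the least-squares problems are well conditioned. The proofs use two families of oblique projectors, an expansion of the inverse of a perturbed matrix, and a perturbation estimate for least-squares problems. We know of no other proof of these two theorems.

In this paper we prove both theorems, under the assumptions of [14], without these three tools.

- The least-squares perturbation estimate is replaced by the observation that the exact coefficients are feasible for the inexact minimization. This takes one line, (4.3), and does not require $\tau$ to be small.
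- Both families of oblique projectors are replaced by the distance relation (2.6).
- The inverse expansion is replaced by a second use of the identity (2.3), which also supplies the residual expansions of both methods. A smallness hypothesis in [14, Theorem 3.1] then becomes unnecessary.

One correction is needed. As printed, the two bounds for the quadratic term in [14, Theorem 3.1] lack a factor $1/\sigma_g$, with $\sigma_g$ as in Assumption 1 below. Our bounds imply the printed ones when $\sigma_g\ge1$. For $\sigma_g<1$ the printed ones can fail. Like those of [14], our results concern a single step.

The ingredients have precedents. The residual expansions (3.1) and (4.2), and the idea of comparing with the fixed point in the second quadratic bound, are from [14], which builds on [3, 8]. The averaged Jacobian is classical [7]. Bounding coefficients through distances to the span of the other vectors is familiar from regression [11], and affine independence controls the coefficients in [2]. Testing a perturbed minimization with the unperturbed minimizer is standard for sketched least squares [10]. Our contribution is the short route through these facts, and no result from the cited works is used in the proofs.

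Section 2 gives the setting and two preliminary facts. Sections 3 and 4 treat the exact and the inexact method. Section 5 contains two examples, and Section 6 concludes.

All norms are 2-norms. For a subspace $\mathcal V$, the angle $\angle(u,\mathcal V)\in[0,\pi/2]$ is defined by $\|u\|\sin\angle(u,\mathcal V)=\operatorname{dist}(u,\mathcal V)$, with $\angle(0,\mathcal V)=\pi/2$. For a vector $z$ we put $\angle(u,z)=\angle(u,\operatorname{span}\{z\})$.

## 2. Problem setting and preliminaries

Write $f(x)=g(x)-x$ and

$$F(x,y)=\int_0^1 g'\big(x+t(y-x)\big)\,dt-I .$$

**Assumption 1.** The set $X\subset\mathbb R^n$ is convex, and $g:X\to X$ is differentiable with a fixed point $x^*\in X$. There are positive constants $\kappa_g,L_g,\sigma_g$ such that, for all $x,y\in X$ and $u\in\mathbb R^n$,

$$\|g'(x)\|\le\kappa_g,\qquad \|g'(x)-g'(y)\|\le L_g\|x-y\|,\qquad \|F(x,y)u\|\ge\sigma_g\|u\| .$$

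Fix a depth $m\ge1$, a damping factor $\beta\in(0,1]$, and a step $k$. If $k<m$, read $k$ in place of $m$. The stored iterates are $x_{k-m},\dots,x_k\in X$, and we take their residuals $w_j=f(x_j)$ to be nonzero. The indices $i,j,\ell$ range over $k-m,\dots,k$.

A *weight* is a real vector $a=(a_j)$ with $\sum_j a_j=1$. We write $x^a=\sum_j a_jx_j$ and $w^a=\sum_j a_jw_j$, and similarly for other families of vectors.

**Algorithm 1** (step $k$ of Anderson acceleration, started with $x_1=g(x_0)$).

1. Find a weight $\alpha$ that minimizes $\|w^a\|$.
2. Set $x_{k+1}=x^\alpha+\beta w^\alpha$.

As is implicit in [14], a new iterate is assumed to lie in $X$ whenever we speak of its residual.

### 2.1. Preliminaries

**(a) A secant identity.** Put $\rho=1-\beta+\beta\kappa_g$. Integration along segments gives, for $x,y,z\in X$,

$$f(y)-f(x)=F(x,y)(y-x),\qquad \sigma_g\|y-x\|\le\|f(y)-f(x)\|, \tag{2.1}$$

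$$\|I+\beta F(x,y)\|\le\rho,\qquad \|F(x,y)-F(x,z)\|\le\tfrac{L_g}{2}\|y-z\|. \tag{2.2}$$

For a weight $a$, an index $j$, and a point $y\in X$, define

$$R_j(a,y)=\sum_{i\ne j}a_i\big(F(x_j,y)-F(x_j,x_i)\big)(x_i-x_j).$$

Since $F(x_j,x_i)(x_i-x_j)=w_i-w_j$, this definition says that

$$F(x_j,y)(x^a-x_j)=w^a-w_j+R_j(a,y). \tag{2.3}$$

By (2.1) and (2.2),

$$\|R_j(a,y)\|\le\frac{L_g}{2\sigma_g}\sum_{i\neq j}|a_i|\,\|w_i-w_j\|\,\|y-x_i\|. \tag{2.4}$$

Substituting (2.3) with $j=k$ into $f(y)=w_k+F(x_k,y)(y-x_k)$ gives

$$f(y)=w^a+F(x_k,y)(y-x^a)+R_k(a,y). \tag{2.5}$$

**(b) Coefficients and distances.** Let $\mathcal V$ be a subspace and $c$ a scalar. If $v-cu\in\mathcal V$, then $v$ and $cu$ are equally far from $\mathcal V$, so

$$|c|\,\|u\|\sin\angle(u,\mathcal V)=\operatorname{dist}(v,\mathcal V). \tag{2.6}$$

## 3. Analysis of (exact) Anderson acceleration

Let

$$U=[w_k-w_{k-1},\dots,w_k-w_{k-m}],\qquad \mathcal U=\operatorname{col}(U),\qquad \varphi_j=\angle(w_j,\mathcal U).$$

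For each $j$, the vectors $w^a$ fill the affine space $w_j+\mathcal U$. Hence $w^\alpha\perp\mathcal U$, and

$$v_j:=w_j-w^\alpha=\sum_{i\ne j}\alpha_i(w_j-w_i)$$

is the orthogonal projection of $w_j$ onto $\mathcal U$. In particular, $\|w^\alpha\|=\sin\varphi_k\|w_k\|$ and $\|v_j\|=\cos\varphi_j\|w_j\|$.

### 3.1. The linear term

Take $a=\alpha$ and $y=x_{k+1}$ in (2.5). With $q_k=R_k(\alpha,x_{k+1})$ we get

$$w_{k+1}=\big(I+\beta F(x_k,x_{k+1})\big)w^\alpha+q_k, \tag{3.1}$$

and therefore

$$\|w_{k+1}\|\le\rho\sin\varphi_k\|w_k\|+\|q_k\|. \tag{3.2}$$

The vector $q_k$ is the quadratic term of [14, (3.4)].

### 3.2. The quadratic term

Suppose that $U$ has full column rank, that is, the $w_j$ are affinely independent. For $i\ne j$, let $\mathcal U_{j[i]}=\operatorname{span}\{w_j-w_\ell:\ell\ne i,j\}$, and let $z_{ij}$ be the orthogonal projection of $w_j-w_i$ onto $\mathcal U_{j[i]}$. The constants of [14, (2.11)] are

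$$\eta_{ij}=\frac{\sin\angle(v_j,z_{ij})}{\sin\angle(w_j-w_i,\mathcal U_{j[i]})}.$$

They equal $1$ when $m=1$. We have $v_j-\alpha_i(w_j-w_i)\in\mathcal U_{j[i]}$ and $\operatorname{dist}(v_j,\mathcal U_{j[i]})\le\|v_j\|\sin\angle(v_j,z_{ij})$. Thus (2.6) gives

$$|\alpha_i|\,\|w_j-w_i\|\le\eta_{ij}\|v_j\|. \tag{3.3}$$

Inserting this into (2.4) yields

$$\|q_k\|\le\frac{L_g\|v_k\|}{2\sigma_g}\sum_{j<k}\eta_{jk}\big(\|x^\alpha-x_j\|+\beta\|w^\alpha\|\big). \tag{3.4}$$

We bound $\|x^\alpha-x_j\|$ in two ways. First, $x^\alpha-x_j=\sum_{i\ne j}\alpha_i(x_i-x_j)$, so (2.1) and (3.3) give

$$\sigma_g\|x^\alpha-x_j\|\le\|v_j\|\sum_{i\ne j}\eta_{ij}.$$

Second, take $y=x^*$ in (2.3), and use (2.4), (3.3), and $\sigma_g\|x^*-x_i\|\le\|w_i\|$:

$$\sigma_g\|x^\alpha-x_j\|\le\|v_j\|+\|R_j(\alpha,x^*)\|\le\|v_j\|\Big(1+\frac{L_g}{2\sigma_g^2}\sum_{i\ne j}\eta_{ij}\|w_i\|\Big).$$

Substituting the smaller of the two bounds into (3.4) completes the proof of the following theorem.

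**Theorem 3.1.** *Let Assumption 1 hold, let $x_{k-m},\dots,x_{k+1}\in X$, and let $U$ have full column rank. Then Algorithm 1 satisfies*

$$\|w_{k+1}\|\le(1-\beta+\beta\kappa_g)\sin\varphi_k\|w_k\|+\|q_k\|,$$

*with*

$$\|q_k\|\le\sum_{j=k-m}^{k-1}\frac{L_g\eta_{jk}\cos\varphi_k}{2\sigma_g}\Big(\frac{c_j}{\sigma_g}\cos\varphi_j\|w_j\|+\beta\sin\varphi_k\|w_k\|\Big)\|w_k\|, \tag{3.5}$$

*where*

$$c_j=\min\Big\{\sum_{i\ne j}\eta_{ij},\ \ 1+\sum_{i\ne j}\frac{L_g\eta_{ij}\|w_i\|}{2\sigma_g^2}\Big\}.$$

**Remark 3.2.** The two entries of the minimum correspond to the two bounds in [14, Theorem 3.1].

- The second bound there assumes $\|w_i\|<2\sigma_g^2/L_g$ and has $2\sigma_g^2-L_g\|w_i\|$ in place of the denominator $2\sigma_g^2$. Our second entry is no larger and needs no such assumption.
- Both bounds are printed with $2$ in place of the leading denominator $2\sigma_g$ in (3.5). The missing factor does appear in the derivation of the first bound in [14, Section 3.2]. Example 1 shows that it cannot be dropped from either.

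## 4. Inexact Anderson acceleration

Keep the same stored iterates. Suppose now that only approximations $\widehat g_j=g(x_j)+\delta_j$ are available, so that the computed residuals are

$$\widehat w_j=\widehat g_j-x_j=w_j+\delta_j,\qquad \|\delta_j\|\le\tau\|w_j\|,\qquad 0<\tau<1. \tag{4.1}$$

**Algorithm 2** (step $k$ of inexact Anderson acceleration).

1. Find a weight $\widehat\alpha$ that minimizes $\|\widehat w^a\|$.
2. Set $\widehat x_{k+1}=x^{\widehat\alpha}+\beta\widehat w^{\widehat\alpha}$.

Put $N(a)=\sum_j|a_j|\,\|w_j\|$, so that $\|\delta^a\|\le\tau N(a)$ for every weight $a$. Take $a=\widehat\alpha$ and $y=\widehat x_{k+1}$ in (2.5). With $\widehat q_k=R_k(\widehat\alpha,\widehat x_{k+1})$, which is the quadratic term of [14, (4.5)], we get

$$f(\widehat x_{k+1})=\big(I+\beta F(x_k,\widehat x_{k+1})\big)\widehat w^{\widehat\alpha}-\delta^{\widehat\alpha}+\widehat q_k. \tag{4.2}$$

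Since $\widehat\alpha$ is a minimizer and $\alpha$ is a weight,

$$\|\widehat w^{\widehat\alpha}\|\le\|\widehat w^{\alpha}\|\le\|w^\alpha\|+\tau N(\alpha). \tag{4.3}$$

These two relations give the basic estimate

$$\|f(\widehat x_{k+1})\|\le\rho\sin\varphi_k\|w_k\|+\tau\big(\rho N(\alpha)+N(\widehat\alpha)\big)+\|\widehat q_k\|. \tag{4.4}$$

It remains to compare $N(\alpha)$ and $N(\widehat\alpha)$ with the constants of [14]. The first comparison uses Assumption 2 of that paper, which is needed only for the stored iterates.

**Assumption 2.** There is a $\mu\in(0,1)$ such that $\|w_{j+1}\|\ge\mu\|w_j\|$ for $k-m\le j<k$.

Let $\widehat\varphi_k=\angle\big(\widehat w_k,\operatorname{span}\{\widehat w_k-\widehat w_j:j<k\}\big)$ and $\mathcal W_j=\operatorname{span}\{\widehat w_i:i\ne j\}$. The constants of [14, (2.16), (4.10)] are

$$C_u=3\big(1+2\|(U^TU)^{-1}\|\|U\|^2\big)\|U(U^TU)^{-1}\|\,\|w_k\|,$$

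$$\zeta_1=\Big(m+\frac{\mu^{-m}-1}{1-\mu}\Big)C_u+2,\qquad \zeta_2=\sum_{j=k-m}^{k}\frac{\sin\widehat\varphi_k}{\sin\angle(\widehat w_j,\mathcal W_j)}.$$

They are defined when $U$ has full column rank and the $\widehat w_j$ are linearly independent.

The normal equations read

$$(\alpha_{k-1},\dots,\alpha_{k-m})^T=(U^TU)^{-1}U^Tw_k. \tag{4.5}$$

Hence $|\alpha_j|\le C_u$ for $j<k$, and $|\alpha_k|\le1+mC_u$. By Assumption 2,

$$N(\alpha)\le\Big(1+mC_u+C_u\sum_{s=1}^m\mu^{-s}\Big)\|w_k\|\le\zeta_1\|w_k\|. \tag{4.6}$$

Next, $\widehat w^{\widehat\alpha}-\widehat\alpha_j\widehat w_j\in\mathcal W_j$, so (2.6) gives

$$|\widehat\alpha_j|\,\|\widehat w_j\|\sin\angle(\widehat w_j,\mathcal W_j)\le\|\widehat w^{\widehat\alpha}\|=\sin\widehat\varphi_k\|\widehat w_k\|.$$

Since $(1-\tau)\|w_j\|\le\|\widehat w_j\|\le(1+\tau)\|w_j\|$, it follows that

$$N(\widehat\alpha)\le\frac{1+\tau}{1-\tau}\,\zeta_2\|w_k\|. \tag{4.7}$$

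Finally, let $\tau\to0^+$ with the stored iterates fixed and $U$ of full column rank. The right-hand side of (4.5) is smooth in $(U,w_k)$, and the same formula with the computed residuals gives $\widehat\alpha$. Thus $\widehat\alpha=\alpha+O(\tau)$, and so $\widehat x_{k+1}=x_{k+1}+O(\tau)$. As $f$ and $F(x_k,\cdot)$ are Lipschitz continuous, the residual and the quadratic term also change by $O(\tau)$.

We have proved the main result. Parts (ii) and (iii) contain [14, Theorem 4.1].

**Theorem 4.1.** *Let Assumption 1 hold, let the computed residuals satisfy (4.1), and let $x_{k-m},\dots,x_k,\widehat x_{k+1}\in X$.*

*(i) The true residual of $\widehat x_{k+1}$ satisfies (4.4).*

*(ii) If Assumption 2 holds, $U$ has full column rank, and the $\widehat w_j$ are linearly independent, then*

$$\|g(\widehat x_{k+1})-\widehat x_{k+1}\|\le\Big((1-\beta+\beta\kappa_g)(\sin\varphi_k+\zeta_1\tau)+\frac{\tau(1+\tau)}{1-\tau}\zeta_2\Big)\|w_k\|+\|\widehat q_k\|. \tag{4.8}$$

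*(iii) If $U$ has full column rank and $x_{k+1}\in X$, then, as $\tau\to0^+$ with the stored iterates fixed,*

$$\widehat x_{k+1}=x_{k+1}+O(\tau),\qquad f(\widehat x_{k+1})=w_{k+1}+O(\tau),\qquad \widehat q_k=q_k+O(\tau).$$

*In particular, the right-hand side of (4.4) tends to that of (3.2). So does the right-hand side of (4.8), under the hypotheses of (ii), if $\zeta_2$ stays bounded.*

**Remark 4.2.** The same argument gives an explicit admissible tolerance without Assumption 2. Suppose that the $w_j$ are linearly independent, and put

$$K=\sum_j\frac1{\sin\angle(w_j,\operatorname{span}\{w_i:i\ne j\})}.$$

By (2.6), $N(a)\le K\|w^a\|$ for every weight $a$. Hence $N(\widehat\alpha)\le K\|\widehat w^{\widehat\alpha}\|+\tau KN(\widehat\alpha)$, and (4.3) gives $\|\widehat w^{\widehat\alpha}\|\le(1+\tau K)\|w^\alpha\|$. If $\tau K<1$, then (4.2) yields

$$\|f(\widehat x_{k+1})\|\le\Big(\rho+\frac{\tau K}{1-\tau K}\Big)(1+\tau K)\sin\varphi_k\|w_k\|+\|\widehat q_k\|.$$

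Here the exact gain $\sin\varphi_k$ multiplies the whole linear term, including the part caused by the evaluation errors.

## 5. Examples

Both examples use $\beta=1$ and can be checked by hand.

**Example 1** (the factor $1/\sigma_g$). Let $g(x)=x/2+x^2$ on $X=[-0.1,0.1]$. Assumption 1 holds with $\kappa_g=0.7$, $L_g=2$, and $\sigma_g=0.3$. With $m=1$ and $x_0=0.1$, Algorithm 1 gives

$$x_1=0.06,\qquad w_0=-0.04,\qquad w_1=-0.0264,\qquad x_2=-\tfrac{3}{170}.$$

At step $k=1$ we have $\varphi_0=\varphi_1=0$ and $\eta_{01}=\eta_{10}=1$, so

$$q_1=w_2=\tfrac{66}{7225}>0.009 .$$

Both $|w_0|$ and $|w_1|$ are below $2\sigma_g^2/L_g=0.09$. The two bounds printed in [14, Theorem 3.1] are

$$\frac{L_g}{2\sigma_g}|w_0w_1|=0.00352\qquad\text{and}\qquad 0.00352\Big(1+\frac{0.0528}{0.1272}\Big)<0.005,$$

so both fail. The bound (3.5) is $L_g|w_0w_1|/(2\sigma_g^2)\approx0.0117$.

The constant in (3.5) cannot be lowered in general. Take $X=[-\varepsilon,\varepsilon]$, $x_0=\varepsilon$, and $\sigma_g=\frac12-2\varepsilon$. Then $w_2/(w_0w_1)=(\frac12-x_0-x_1)^{-2}$, and both this ratio and $L_g/(2\sigma_g^2)$ tend to $4$ as $\varepsilon\to0$.

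**Example 2** (the error term). Let $g(x)=-\kappa x$ on $\mathbb R^n$ with any $\kappa>0$, so that $\rho=\kappa$ and $\widehat q_k=0$. Choose any linearly independent stored iterates, and put

$$u=w^\alpha/\|w^\alpha\|,\qquad \delta_j=\tau\operatorname{sign}(\alpha_j)\|w_j\|\,u .$$

By (4.2), $f(\widehat x_{k+1})=-\kappa w^{\widehat\alpha}-(1+\kappa)\delta^{\widehat\alpha}$. Since $u\perp\mathcal U$, we have $u^Tw^{\widehat\alpha}=\|w^\alpha\|$. Since $\widehat\alpha=\alpha+O(\tau)$, we have $u^T\delta^{\widehat\alpha}=\tau N(\alpha)+O(\tau^2)$. Therefore

$$\|f(\widehat x_{k+1})\|\ge\kappa\|w^\alpha\|+\tau(\kappa+1)N(\alpha)+O(\tau^2).$$

Thus (4.4) is attained to first order in $\tau$, for contractive and non-contractive mappings alike.

## 6. Conclusion

Under Assumption 1, the one-step theory of [14] follows from the secant identity (2.3), the distance relation (2.6), and the comparison (4.3). The inexact estimate (4.4) needs no hypothesis on rank or on the decay of the residuals, and it holds for every $\tau\in(0,1)$. Those hypotheses serve to convert it into the form (4.8), and full rank also gives the limit $\tau\to0^+$. For the exact method, the published quadratic bounds hold once the factor $1/\sigma_g$ is restored. We have not addressed convergence over many steps.
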